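# ON THE ALMOST EVERYWHERE BIAS OF A DENSITY ESTIMATE WHOSE KERNEL HAS A CRITICAL TAIL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider kernel estimates of a probability density with bandwidth $1/\lambda$ and an even kernel whose tail is $O(|u|^{-1-\alpha})$, at points where the distribution satisfies an integrated Lipschitz condition of the same order $\alpha$. ARIMOTO (1972) stated that the bias is then $O(\lambda^{-\alpha})$, but this can fail. For every $\alpha>0$ we determine the worst factor that is lost at almost every point, both for Arimoto's general kernels and for the dilates of a single kernel.

The main result concerns $\alpha=1$ and the dilates of a bounded even kernel with $|u^2K(u)-c|\le\varepsilon(u)$, where $\varepsilon$ is positive and non-increasing. The bias is $O(1/\lambda)$ at almost every point satisfying the Lipschitz condition, for all such kernels and all distributions, if and only if $\int^\infty\varepsilon(u)^2\,du/(u\log u)<\infty$. Otherwise the loss is of smaller order than the square root of this integral taken up to $\lambda$, and this cannot be improved.

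## 1. Introduction

Take independent observations $X_1,\dots,X_n$ from a distribution function $F$, which may have discrete and singular parts, and put $f(x)=F'(x)$ where this derivative exists and is finite. We estimate $f(x)$ by

$$p_{n,\lambda}(x)=\frac1n\sum_{k=1}^nK_\lambda(x-X_k),\qquad\lambda\ge1. \tag{1.1}$$

Throughout, the $K_\lambda$ are **even** Borel functions such that, for some $\alpha>0$,

$$\int K_\lambda(u)\,du=1,\qquad|K_\lambda(u)|\le\frac{C_1\lambda}{(1+\lambda|u|)^{1+\alpha}}. \tag{1.2}$$

They are *of Parzen's type* if $K_\lambda(u)=\lambda K(\lambda u)$ (PARZEN 1962). The bias of (1.1) is

$$R_\lambda(x)=\int K_\lambda(u)\,d\sigma_x(u),\qquad d\sigma_x(u)=dF(x+u)-f(x)\,du. \tag{1.3}$$

We measure smoothness at $x$ by

$$D(x)=\limsup_{h\to0}h^{-1-\alpha}\,|\sigma_x|((-h,h)). \tag{1.4}$$

Theorem 1 of ARIMOTO (1972), whose proof is omitted there, includes the assertion that $D(x)=0$ implies $R_\lambda(x)=O(\lambda^{-\alpha})$ for $F$ without singular component. This boundary case is not correct. If $K(u)=\frac\alpha2(1+|u|)^{-1-\alpha}$ and $f$ is a density with $f(x+u)-f(x)=|u|^\alpha/\log(1/|u|)$ for small $u$, then $\lambda^\alpha R_\lambda(x)\to\infty$. Splitting (1.3) into dyadic ranges gives only

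$$\limsup_{\lambda\to\infty}\frac{\lambda^\alpha|R_\lambda(x)|}{\log\lambda}\le CD(x). \tag{1.5}$$

We ask how much of the assertion survives when a null set of points is disregarded. At almost every $x$ with $D(x)=0$, the size of $\lambda^\alpha R_\lambda(x)$ turns out to be as follows, and no entry can be improved.

| | general kernels | Parzen's type |
|---|---|---|
| $\alpha<1$ | $o(\log\lambda)$ | $o(\sqrt{\log\lambda\,\log\log\lambda})$ |
| $\alpha=1$ | $o(\sqrt{\log\lambda})$ | $o(\sqrt{\log\log\lambda})$ |
| $\alpha>1$ | $O(1)$ | $O(1)$ |

As in Arimoto's theorem, only the constant $f(x)$ is subtracted in (1.4), so for $\alpha>1$ the hypothesis is one of flatness. The most delicate case is $\alpha=1$, the exponent of the Fejér and Poisson kernels. There we find exactly how fast $u^2K(u)$ must approach a constant for the loss to disappear.

For $\alpha<1$, pure power tails correspond to the laws of the iterated logarithm for Hölder functions of LLORENTE and NICOLAU (2014) and CASTRO, LLORENTE and NICOLAU (2018). Their factor $\sqrt{\log\lambda\,\log\log\log\lambda}$ is too small for kernels restricted only by (1.2).

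For $\alpha=1$, the closest work concerns maximal functions of the dilates of a Fourier multiplier, here $(\hat K(\xi)-1)/\xi$ acting on $f'$. Let $\omega(l)$ be the decreasing rearrangement of the Sobolev norms of the dyadic pieces of a multiplier. GRAFAKOS, HONZÍK and SEEGER (2006) proved a bound $\sqrt{\log N}$ for the maximum of $N$ multiplier operators, which suggests our entry $\sqrt{\log\log\lambda}$. They also proved that the maximal function of the dilates is bounded if

$$\sum_l\frac{\omega(l)}{l\sqrt{\log l}}<\infty. \tag{1.6}$$

CHRIST, GRAFAKOS, HONZÍK and SEEGER (2005) gave counterexamples in which $\omega(l)\sqrt{\log l}$ tends to infinity arbitrarily slowly. For our kernels $\varepsilon(2^l)$ plays the role of $\omega(l)$, no smoothness is needed, and the necessary and sufficient condition is

$$\sum_l\frac{\omega(l)^2}{l}<\infty. \tag{1.7}$$

For $\omega(l)=(\log l)^{-1/2}(\log\log l)^{-a}$, the two earlier criteria leave $0\le a\le1$ undecided, while (1.7) holds exactly when $a>1/2$. We do not treat general multipliers.

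From these two papers we borrow the doubly exponential grouping of scales, the use of the inequality of CHANG, WILSON and WOLFF (1985), and the device of listing all sign patterns. We add two ideas. In the upper bound, the groups of scales share a single square function, so their contributions add in $\ell^2$ rather than in $\ell^1$. In the lower bound, the fine frequencies of the density are chosen locally, according to the behaviour of the coarse ones, so that all groups act at the same bandwidth.

## 2. Main Results

Let $\varepsilon$ be positive and non-increasing on $[2,\infty)$, and put

$$\Lambda(\lambda)=\left\{\int_2^\lambda\frac{\varepsilon(u)^2}{u\log u}\,du\right\}^{1/2}. \tag{2.1}$$

**THEOREM 1.** *Suppose that*

(i) *$\alpha=1$ and $K_\lambda(u)=\lambda K(\lambda u)$, and that*

(ii) *$|u^2K(u)-c|\le\varepsilon(u)$ for $u\ge2$, with some constant $c$.*

*Then for every $F$, at almost every $x$ with $D(x)<\infty$, we have*

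$$\lambda R_\lambda(x)\to\gamma(x)=c\lim_{t\to0}\int_{|u|>t}\frac{d\sigma_x(u)}{u^2},\quad\text{if }\Lambda(\infty)<\infty, \tag{2.2}$$

*the limit being finite, and*

$$\lambda R_\lambda(x)=o(\Lambda(\lambda)),\quad\text{if }\Lambda(\infty)=\infty. \tag{2.3}$$

We need two lemmas. Write $[g]_\alpha$ for the Hölder constant of $g$, and

$$\Delta_ug(x)=g(x+u)+g(x-u)-2g(x),$$

$$B_\lambda g=\lambda^\alpha(K_\lambda*g-g)=\lambda^\alpha\int_0^\infty K_\lambda(u)\Delta_ug\,du.$$

For a rational $L>0$ and a compact interval $J$ with rational endpoints, let $H$ be the set of $x\in J$ at which $f(x)$ exists and $|\sigma_x|((-h,h))\le Lh^{1+\alpha}$ for $0<h\le|J|$. There are countably many such sets, and every $x$ with $D(x)<L$ lies in one with that value of $L$. It therefore suffices to prove our upper bounds almost everywhere on each $H$.

The first lemma is a form of the classical splitting of Marcinkiewicz and of CALDERÓN and ZYGMUND (1961); see also STEIN (1970).

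**LEMMA 1.** *For any $\alpha>0$ there is a continuous $g$ of compact support, equal to $f$ on $H$, such that $d\tau=dF-g\,dy$ satisfies*

$$\int|y-x|^{-1-\alpha}\,d|\tau|(y)<\infty\quad\text{for almost every }x\in H. \tag{2.4}$$

*At these points $\lambda^\alpha R_\lambda=B_\lambda g+O(1)$. If $\alpha\le1$, then $[g]_\alpha\le CL$. If $\alpha>1$, then $B_\lambda g=O(1)$ almost everywhere on $H$.*

*Proof.* For $x<y$ in $H$, compare the mass of $(x,y)$ with $f(x)(y-x)$ and with $f(y)(y-x)$. This gives $|f(x)-f(y)|\le2L|x-y|^\alpha$, and a passage to the limit in the definition shows that $H$ is closed.

Interpolate $f|_H$ linearly on the bounded complementary intervals $I$. Continue it outside the convex hull of $H$ to a function $g$ of compact support, with $[g]_\alpha\le CL$ if $\alpha\le1$, and Lipschitz if $\alpha>1$. Since $F'$ is finite on $H$, we have $|\tau|(H)=0$. Also $|\tau|(I)\le3L|I|^{1+\alpha}$.

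For $p>1$,

$$\sum_I\left(\frac{|I|}{\operatorname{dist}(x,I)}\right)^p<\infty\quad\text{for almost every }x\in H. \tag{2.5}$$

Indeed $\sum|I|<\infty$, so almost every $x$ has $\operatorname{dist}(x,I)\le|I|$ for only finitely many $I$, and the integral of each term over the remaining $x$ is $2|I|/(p-1)$. Taking $p=1+\alpha$ gives (2.4). By (1.2), it follows that $\lambda^\alpha\int K_\lambda(x-y)\,d\tau(y)=O(1)$.

If $\alpha>1$, then $g'=0$ almost everywhere on $H$ and $|g'|\le2L|I|^{\alpha-1}$ on $I$. Hence

$$|B_\lambda g(x)|\le C_1\int\frac{|g(x+u)-g(x)|}{|u|^{1+\alpha}}\,du\le C\int\frac{|g'(y)|}{|y-x|^\alpha}\,dy,$$

which is finite almost everywhere on $H$ by (2.5) with $p=\alpha$. ∎

For $\alpha\le1$ put $Z(x,u)=u^{-\alpha}\Delta_ug(x)$. Taking second differences of a primitive of $g$, we find

$$\left|\int_IZ(x,u)\,dx\right|\le CLu\quad\text{for every bounded interval }I. \tag{2.6}$$

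Fix a real $a$. For $k\ge0$, let $\Pi_kT$ be the average of $T$ over the cells of the grid $a+2^{-k-1}\mathbb Z$, minus its average over those of $a+2^{-k}\mathbb Z$. Put $S(T)^2=\sum_{k\ge0}(\Pi_kT)^2$. Let $U$ be a cell of $a+\mathbb Z$, and let $\bar T$ be the mean of $T$ on $U$.

**LEMMA 2.** *For bounded $T$, $\vartheta>0$ and $A\ge1$,*

$$\operatorname{meas}\left\{x\in U:|T-\bar T|>\frac\vartheta2S(T)^2+\frac A\vartheta\right\}\le\frac{\vartheta^2}{e^A-2}\int_US(T)^2\,dx. \tag{2.7}$$

*Proof.* The function $\Pi_kT$ takes opposite values on the two halves of each cell of length $2^{-k}$. As in CHANG, WILSON and WOLFF (1985), the inequality $\cosh t\le e^{t^2/2}$, induction on $k$ and Fatou's lemma give

$$\int_U\cosh(\vartheta(T-\bar T))\,e^{-\vartheta^2S^2/2}\,dx\le1.$$

Consequently

$$\int_U\{\cosh(\vartheta(T-\bar T))-1\}\,e^{-\vartheta^2S^2/2}\,dx\le\int_U(1-e^{-\vartheta^2S^2/2})\,dx\le\frac{\vartheta^2}2\int_US^2\,dx.$$

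The first integrand is non-negative, and it is at least $e^A/2-1$ on the set in (2.7). ∎

We group the scales by means of

$$s_m=16^{2^m},\qquad u_m=2^{s_m},\qquad\varepsilon_m=\varepsilon(u_m)\qquad(m\ge0).$$

Then $s_{m+1}=s_m^2$, and

$$2^m\varepsilon_{m+1}^2\le\frac{\Lambda(u_{m+1})^2-\Lambda(u_m)^2}{\log16}\le2^m\varepsilon_m^2. \tag{2.8}$$

*Proof of Theorem 1.* Take $g$ from Lemma 1, so that $g'\in L^2\cap L^\infty$. For $u>0$ write

$$u^2K(u)=u^2K(u)1_{(0,u_0)}(u)+c\,1_{[u_0,\infty)}(u)+\sum_{m\ge0}\varepsilon_m\kappa_m(u), \tag{2.9}$$

where $|\kappa_m|\le1$ and $\kappa_m$ vanishes outside $[u_m,u_{m+1})$. Insert this in

$$B_\lambda g(x)=\int_0^\infty(\lambda u)^2K(\lambda u)Z(x,u)\,\frac{du}u.$$

Where $g$ is differentiable, $Z(x,u)\to0$ as $u\to0$, so the first term of (2.9) contributes $o(1)$. By partial integration, the second contributes

$$cZ(x,u_0/\lambda)+c\int_{u_0/\lambda}^\infty\frac{g'(x+u)-g'(x-u)}u\,du.$$

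This converges almost everywhere, since the Hilbert transform of $g'$ exists almost everywhere.

Fix $0<\delta\le1$. For large $\lambda$, the third term contributes

$$\sum_m\varepsilon_mT_{m,\lambda}(x)+O\!\left(\frac{\varepsilon(\lambda\delta)}\delta\right),\qquad T_{m,\lambda}(x)=\int_0^\delta\kappa_m(\lambda u)Z(x,u)\,\frac{du}u. \tag{2.10}$$

For each fixed $m$ we have $T_{m,\lambda}\to0$ almost everywhere. Also $T_{m,\lambda}=0$ if $u_m>\lambda$.

We first construct one square function that controls all the $T_{m,\lambda}$. Put $\mu(v)=\min(|v|,1/|v|)$ and

$$G(x,u)=4\sum_{k\ge0}\mu(2^ku)^{-1/2}\{\Pi_kZ(\cdot,u)(x)\}^2.$$

Since $\int_0^\infty\mu(v)^{1/2}\,dv/v=4$, Schwarz's inequality gives

$$S(T_{m,\lambda})^2\le W_{m,\lambda}:=\int_0^\delta1_{[u_m,u_{m+1})}(\lambda u)\,G(\cdot,u)\,\frac{du}u. \tag{2.11}$$

If $\psi$ is the Haar function, then by Plancherel's theorem the mean of $\|\Pi_kT\|_2^2$ over the shifts $0\le a\le1$ equals $\int|\hat T(\xi)|^2|\hat\psi(2^{-k}\xi)|^2\,d\xi$. Moreover,

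$$|\hat\psi|\le C\mu,\qquad|\hat Z(\xi,u)|\le C\mu(u\xi)|\widehat{g'}(\xi)|,\qquad\mu(2^ku)\ge\mu(u\xi)\mu(2^{-k}\xi).$$

The mean of $\iint G\,dx\,du/u$ over $a$ is therefore at most

$$C\int|\widehat{g'}(\xi)|^2\sum_k\mu(2^{-k}\xi)^{3/2}\int_0^\infty\mu(u\xi)^{3/2}\,\frac{du}u\,d\xi\le C\|g'\|_2^2.$$

Fix an $a$ for which this double integral is finite, and a cell $U$. Then $W_\delta(x)=\int_0^\delta G(x,u)\,du/u$ is integrable, and it tends to zero almost everywhere as $\delta\to0$.

Let $\Gamma_m=\{2^{i/s_{m+1}^2}:i\in\mathbb Z\}$. For each $u$, at most $s_{m+1}^3=2^{24\cdot2^m}$ points $\lambda\in\Gamma_m$ satisfy $u_m\le\lambda u<u_{m+1}$. Hence

$$\sum_{\lambda\in\Gamma_m}W_{m,\lambda}\le2^{24\cdot2^m}W_\delta.$$

Apply Lemma 2 to $T_{m,\lambda}$ with $A=24\cdot2^m$, for all $\lambda\in\Gamma_m$ and all $\vartheta=2^i\le4^m$, $i\in\mathbb Z$. The exceptional sets have total measure at most

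$$C\,16^m(2/e)^{24\cdot2^m}\int_UW_\delta\,dx,$$

which is summable in $m$. So almost every $x\in U$ avoids all of them for $m\ge m(x)$. At such a point, choose the largest admitted $\vartheta$ with $\vartheta^2W_{m,\lambda}(x)\le A$. We obtain

$$|T_{m,\lambda}(x)-\bar T_{m,\lambda}|\le15\{2^mW_{m,\lambda}(x)\}^{1/2}+36\cdot2^{-m}\qquad(\lambda\in\Gamma_m). \tag{2.12}$$

As a function of $\log u$, $Z(x,u)1_{u\le\delta}$ is bounded and, apart from one jump, Lipschitz, uniformly in $x$. Thus $T_{m,\lambda}$ is Lipschitz in $\log\lambda$ with constant $CLs_{m+1}$. Replacing any $\lambda$ by the next point $\lambda_m$ of $\Gamma_m$ changes the left side of (2.12) by at most $CL2^{-m}$.

The intervals $[u_m/\lambda_m,u_{m+1}/\lambda_m)$ cover no point more than twice, so $\sum_mW_{m,\lambda_m}\le2W_\delta$. Also $\sum_m|\bar T_{m,\lambda}|\le CL$ by (2.6). Schwarz's inequality now yields, for $m_0\ge m(x)$ and all $\lambda\ge1$,

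$$\sum_{m\ge m_0}\varepsilon_m|T_{m,\lambda}(x)|\le22\left\{W_\delta(x)\sum_{m\ge m_0,\ u_m\le\lambda}2^m\varepsilon_m^2\right\}^{1/2}+C(1+L)\varepsilon_{m_0}. \tag{2.13}$$

If $\Lambda(\infty)<\infty$, the right side tends to zero as $m_0\to\infty$, uniformly in $\lambda$, by (2.8). Hence (2.10) tends to zero. By (2.4) and dominated convergence,

$$\lambda\int K_\lambda(x-y)\,d\tau(y)\to c\int(y-x)^{-2}\,d\tau(y).$$

Together with the contribution of the second term of (2.9), this gives (2.2).

If $\Lambda(\infty)=\infty$, then (2.8) and (2.13) give $\limsup\lambda|R_\lambda(x)|/\Lambda(\lambda)\le CW_\delta(x)^{1/2}$ with an absolute constant $C$. Letting $\delta\to0$ through a sequence proves (2.3). ∎

We turn to lower bounds. For $\alpha\le1$, we say that a family $K_\lambda$ *attains* a function $\Phi(\lambda)\to\infty$ if, for every positive $\eta(\lambda)\to0$, there is a continuous density $f$ of compact support with the following two properties.

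(a) If $\alpha<1$, then $D=0$ everywhere. If $\alpha=1$, then $f$ is continuously differentiable, and $D=0$ on a subset of $[0,1]$ of measure at least $1/2$.

(b) As $\lambda\to\infty$ through the integers,

$$\limsup\frac{\lambda^\alpha|R_\lambda(x)|}{\eta(\lambda)\Phi(\lambda)}=\infty\quad\text{for almost every }x\in[0,1]. \tag{2.14}$$

**LEMMA 3.** *Suppose that for every $\delta>0$ there is $c_\delta>0$ with the following property. For every $\lambda_0$ there are a function $g$ of period 1 with $[g]_\alpha\le1$, and a finite set $\Gamma$ of integers exceeding $\lambda_0$, such that*

$$\max_{\lambda\in\Gamma}\frac{|B_\lambda g(x)|}{\Phi(\lambda)}\ge c_\delta \tag{2.15}$$

*on $[0,1]$ outside a set of measure at most $\delta$. Then $K_\lambda$ attains $\Phi$.*

*Proof.* By (1.2), $|B_\lambda g|\le C\lambda^\alpha\sup|g|$. Since $K_\lambda$ is even and $\alpha\le1$, we also have $\sup_{\lambda,x}|B_\lambda p(x)|<\infty$ for every smooth periodic $p$.

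Take $\delta=2^{-n}$. At the cost of halving $c_\delta$, we may replace $g$ by a close uniform approximation, so we may take $g$ smooth. If $\alpha=1$, we further compose $g$ with $\phi(My)/M$ for a large integer $M$. Here $\phi$ is smooth, $\phi(y+1)=\phi(y)+1$, $0\le\phi'\le2^{n+2}$, and $\phi'$ vanishes on $[0,1]$ outside a set of measure $2^{-n-1}$. In either case $[g]_\alpha\le2^{n+2}$, and we may assume $g(0)=0$.

We choose $g_n$ and $\Gamma_n$ inductively. First fix $0<b_n\le2^{-n}$ so small that every $v$ of period 1 with $[v]_\alpha\le b_n$ has $|B_\lambda v|\le2^{-n}$ for $\lambda\in\Gamma_1\cup\dots\cup\Gamma_{n-1}$. Then put $g_n=b_n2^{-n-2}g$ and $\Gamma_n=\Gamma$, where $\lambda_0\ge n$ is so large that

$$c_\delta b_n2^{-n-3}\Phi(\lambda)\ge n\,\eta(\lambda)\Phi(\lambda)+\sup_{\lambda',x}|B_{\lambda'}(g_1+\dots+g_{n-1})(x)|+1\qquad(\lambda\ge\lambda_0).$$

The sum $g_\infty=\sum g_n$ satisfies $\max_{\Gamma_n}|B_\lambda g_\infty|/(\eta\Phi)\ge n$ outside a set of measure $2^{-n}$.

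Let $f$ be proportional to $\chi\,(2+g_\infty)$, where $\chi\ge0$ is smooth, has compact support and equals 1 on $[-1,2]$. The cut-off changes $B_\lambda$ by $O(1)$ on $[0,1]$. We may assume $\eta\Phi\to\infty$, since enlarging $\eta$ only strengthens (2.14), and then (b) follows from the Borel–Cantelli lemma. Property (a) follows from the convergence of $\sum[g_n]_\alpha$ and the choice of $\phi$. ∎

**THEOREM 2.** *Suppose that $\Lambda(\infty)=\infty$. Then there is a non-negative kernel which satisfies* (i) *and* (ii) *of Theorem 1 and attains $\Lambda$.*

*Proof.* Put $n_m=2^m$. List all sequences of $n_m$ signs as $(e_{m,i}(b))_{0\le i<n_m}$, $1\le b\le2^{n_m}$. For $u_m\le u<u_{m+1}$ define

$$\kappa(u)=\varepsilon_{m+1}e_{m,i}(b)\quad\text{if }\left\lfloor\frac{\log_2u}{s_m}\right\rfloor=n_mb-i, \tag{2.16}$$

and put $\kappa=0$ elsewhere. All the sequences occur, since $n_m2^{n_m}\le s_m/8$. Let $K(u)$ be $\kappa(|u|)/u^2$ plus the multiple of $1_{[-1,1]}$ that makes $\int K=1$. It satisfies (ii) with $c=0$.

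It suffices to show that $K$ attains $\Lambda$. Indeed, put $K^0(u)=\frac14\min(1,u^{-2})$. For small $t>0$, the kernel $tK+(1-t)K^0$ is non-negative and satisfies (ii). By Theorem 1, $K^0$ contributes only $O(1/\lambda)$ to the bias almost everywhere.

We verify the hypothesis of Lemma 3. Fix $A\ge1$ and integers $M>m_0$. To each $x$ other than a dyadic rational we attach *levels*, in stages $m=M,M-1,\dots,m_0$, starting from $J_M=0$. The levels of stage $m$ are $J_m+is_m$, $0\le i<n_m$. Define $b_m=b_m(x)$ and the next starting point by

$$e_{m,i}(b_m)=\operatorname{sgn}\cos(2\pi2^{J_m+is_m}x)\quad(0\le i<n_m),\qquad J_{m-1}=J_m+s_m(n_mb_m+\tfrac12).$$

Finally put $N=N(x)=J_{m_0-1}$. Since $J_{m-1}-J_m\le\frac3{16}s_{m+1}$, we have $0\le N-J_{m-1}\le s_m/4$ and $s_M\le N\le s_{M+1}$. For the level $j=J_m+is_m$, the number $N-j-s_m(n_mb_m-i)$ therefore lies in $[s_m/2,3s_m/4]$. By (2.16),

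$$\kappa(2^{N-j}v)=\varepsilon_{m+1}\operatorname{sgn}\cos(2\pi2^jx)\quad\text{for }2^{-s_m/4}<v<2^{s_m/4}. \tag{2.17}$$

Thus the single value $\lambda=2^N$ matches the signs at all levels of all stages.

Number the levels $0=j_1<\dots<j_Q$. The stage $m(q)$ of $j_q$ does not depend on $x$. Put $t_q=s_{m(q)}/4$, so that $t_q$ is non-increasing and $j_{q+1}\ge j_q+4t_q$. Let $y_q$ be the fractional part of $2^{j_q}x$. Let $I_q$ be the dyadic interval of length $2^{-j_q-3}$ containing $x$, and put $I_0=\mathbb R$.

The level $j_q$ is constant on $I_{q-1}$. If $x$ is uniform on $[0,1]$, then $y_q$ is uniform given $I_{q-1}$. Hence the eighths of $[0,1)$ in which $y_1,\dots,y_Q$ lie are independent and uniformly distributed.

Put

$$V^2=\sum_{m=m_0}^M2^m\varepsilon_{m+1}^2,\qquad a_q=\frac{\varepsilon_{m(q)+1}}V,\qquad w(y)=\operatorname{dist}(y,\mathbb Z).$$

Then $\sum a_q^2=1$, and $V\to\infty$ as $M\to\infty$ by (2.8). Define

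$$g(x)=\sum_qd_q2^{-j_q}w(2^{j_q}x),$$

where $d_q=a_q$ if $|\sum_{p<q}d_pw'(y_p)|\le A$, and $d_q=0$ otherwise. The $q$-th term vanishes at the endpoints of $I_{q-1}$. So $g$ extends to a continuous, piecewise linear function of period 1, with $|g'|\le A+1$.

Put $\rho_q=2^{-j_q-t_q}$ and $\rho_0=\infty$. We discard two sets of points:

- those at which some $d_q$ vanishes, which have measure at most $A^{-2}$ by Kolmogorov's inequality;
- those lying within $\rho_q$ of an endpoint of $I_q$ for some $q\ge1$, which have measure at most $16\sum_{m\ge m_0}2^{m-s_m/4}$.

Choose $A$ and $m_0$ so that both bounds are less than $\delta/3$.

For a remaining $x$, we have $\Delta_ug(x)=0$ when $u\le\rho_Q$. When $\rho_q<u\le\rho_{q-1}$, the points $x\pm u$ lie in $I_{q-1}$, where the terms with $p<q$ are linear. Therefore

$$\Delta_ug(x)=a_q2^{-j_q}\Delta_{2^{j_q}u}w(y_q)+O(2^{-j_q-4t_q}).$$

Integrate this against $\kappa(2^Nu)u^{-2}\,du$ over that range. The error term gives $O(2^{-3t_q})$. In the main term put $v=2^{j_q}u$. The range of $v$ begins at $2^{-t_q}$, below which $\Delta_vw(y_q)=0$, and extends beyond $2^{t_q}$. The part $v>2^{t_q}$ gives $O(2^{-t_q})$.

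The Fourier series of $w$ shows that

$$\ell(y):=\int_0^\infty\frac{\Delta_vw(y)}{v^2}\,dv=4\sum_{k=1,3,5,\dots}\frac{\cos2\pi ky}k=2\log|\cot\pi y|,$$

and this has the sign of $\cos2\pi y$. Using (2.17) and summing over $q$, we obtain

$$B_{2^N}g(x)=V\sum_qa_q^2\,|\ell(y_q)|+O(A), \tag{2.18}$$

uniformly in $M$. The remainder includes the part of $K$ on $[-1,1]$.

Now $|\ell|>1$ on four of the eight eighths of $[0,1)$, and $\max a_q\to0$ as $M\to\infty$. By Chebyshev's inequality, for large $M$ the sum in (2.18) exceeds $1/4$ outside a set of measure $\delta/3$. By (2.8), $\Lambda(2^N)\le\Lambda(u_{M+1})\le CV$ for large $M$. Hence $g/(A+1)$ satisfies (2.15) with $\Phi=\Lambda$ and $\Gamma=\{2^N:s_M\le N\le s_{M+1}\}$. ∎

These two theorems decide when the order of consistency $n^{2/3}$ is retained.

**COROLLARY 1.** *Let $\alpha=1$ and $p_n=p_{n,\lambda}$ with $\lambda=n^{1/3}$. The condition $\Lambda(\infty)<\infty$ is necessary and sufficient for $n^{2/3}E|p_n(x)-f(x)|^2$ to be bounded at almost every $x$ with $D(x)<\infty$, for every $F$ and every kernel of Theorem 1. When it holds, we have at almost every such point*

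$$n^{2/3}E|p_n(x)-f(x)|^2\to f(x)\int K^2(u)\,du+\gamma(x)^2. \tag{2.19}$$

*Proof.* Applying (1.5) to the kernel $K^2/\int K^2$ gives $(n/\lambda)\operatorname{var}p_{n,\lambda}(x)\to f(x)\int K^2$. So (2.19) follows from (2.2). Necessity follows from Theorem 2 with $\eta=1/\Lambda$, because $n^{1/3}$ takes every positive integer value. ∎

We now establish the table of Section 1. Its first entry is (1.5), and the other upper bounds are as follows.

**THEOREM 3.** *For every $F$, the following hold at almost every $x$ with $D(x)<\infty$.*

(i) *If $\alpha>1$, then $\lambda^\alpha R_\lambda(x)=O(1)$.*

(ii) *If $\alpha=1$, then $\lambda R_\lambda(x)=o(\sqrt{\log\lambda})$. For kernels of Parzen's type, $\lambda R_\lambda(x)=o(\sqrt{\log\log\lambda})$.*

(iii) *If $\alpha<1$ and the kernels are of Parzen's type, then, with $C$ depending only on $\alpha$ and $C_1$,*

$$\limsup_{\lambda\to\infty}\frac{\lambda^\alpha|R_\lambda(x)|}{\sqrt{\log\lambda\,\log\log\lambda}}\le CD(x). \tag{2.20}$$

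*Proof.* Part (i) is contained in Lemma 1.

For (ii), Marcinkiewicz's integral $\int_0^\infty|\Delta_ug(x)|^2u^{-3}\,du$ is finite almost everywhere, by Plancherel's theorem. Split $B_\lambda g$ at $u=1/\lambda$ and $u=\delta$, and apply Schwarz's inequality to the middle part. This gives

$$|B_\lambda g(x)|\le C\left\{\log\lambda\int_0^\delta|\Delta_ug(x)|^2\,\frac{du}{u^3}\right\}^{1/2}+O(1/\delta).$$

Let $\lambda\to\infty$ and then $\delta\to0$. The second assertion of (ii) is Theorem 1 with $c=0$ and constant $\varepsilon$.

For (iii), we have $|\Pi_kZ(\cdot,u)|\le CL\mu(2^ku)^\alpha$. This follows from (2.6) when $2^ku\le1$, and from $[g]_\alpha\le CL$ otherwise. Since $|u^{1+\alpha}K(u)|\le C\min(1,u)$,

$$|\Pi_kB_\lambda g|\le CL\min\{1,(2^{-k}\lambda)^{\alpha/2}\},\qquad S(B_\lambda g)^2\le CL^2\log\lambda\quad(\lambda\ge2).$$

The mean of $B_\lambda g$ on $U$ is $O(1)$, by (2.6) and the boundedness of $g$.

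Put $\lambda_i=\exp(i^{\alpha/2})$. Apply Lemma 2 with $A=2\log i$ and $\vartheta^2=A/(L^2\log\lambda_i)$. The exceptional measures are summable, so almost everywhere

$$|B_{\lambda_i}g|\le CL\sqrt{\log\lambda_i\,\log\log\lambda_i}+O(1).$$

For $\lambda_i\le\lambda\le\lambda_{i+1}=(1+t)\lambda_i$, we have

$$\lambda_i^\alpha\,|K_\lambda*g-K_{\lambda_i}*g|\le C'\lambda_i^\alpha\int_0^\infty\frac{\min\{1,(tv/\lambda_i)^\alpha\}}{(1+v)^{1+\alpha}}\,dv=O\!\left(t^\alpha\log\frac{\lambda_i}t\right),$$

where $C'$ depends on $g$. This tends to zero, because $t$ is of order $i^{\alpha/2-1}$. So the left side of (2.20) is at most $CL$ almost everywhere on $H$, and $L$ may be any rational exceeding $D(x)$. ∎

Part (i) cannot be improved. For $K(u)=\frac\alpha2(1+|u|)^{-1-\alpha}$, the quantity $\lambda^\alpha R_\lambda(x)$ has a positive limit at every $x$ outside the support of $F$. Theorem 2 with constant $\varepsilon$ shows that $\sqrt{\log\log\lambda}$ is attained. Three entries remain.

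**THEOREM 4.** (i) *There are families satisfying (1.2) which attain $\log\lambda$ if $\alpha<1$, and $\sqrt{\log\lambda}$ if $\alpha=1$.*

(ii) *If $\alpha<1$, there is a family of Parzen's type which attains $\sqrt{\log\lambda\,\log\log\lambda}$.*

*Proof.* Take a real, even Schwartz function $k$ whose transform $\hat k(\xi)=\int k(u)e^{-2\pi iu\xi}\,du$ is supported in $1/2<|\xi|<2$ and equals 1 at $\pm1$. For $|\omega_l|\le1$ put

$$K^\omega(u)=\tfrac12 1_{[-1,1]}(u)+\sum_{l\ge0}\omega_l2^{-l(1+\alpha)}k(2^{-l}u).$$

The dilates of these kernels satisfy (1.2) uniformly in $\omega$. For them, and bounded $g$,

$$B_{2^N}g=\sum_l\omega_lP_{N-l}g+O([g]_\alpha),\qquad P_jg(x)=2^{j\alpha}\int k(v)g(x-2^{-j}v)\,dv. \tag{2.21}$$

Put $c_j(x)=\cos(2\pi2^jx)$ and $h_n=\sum_{j=1}^n2^{-j\alpha}c_j$. Then $P_jh_n=c_j$ for $1\le j\le n$, and $P_jh_n=0$ otherwise. If $\alpha<1$, then $[h_n]_\alpha\le C$.

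(i) For $2^N\le\lambda<2^{N+1}$, put $K_\lambda(u)=2^NK^\omega(2^Nu)$. Here $\omega_l=0$ for $l\ge N$, and $(\omega_0,\dots,\omega_{N-1})$ runs through all sign sequences as $\lfloor\lambda\rfloor$ runs through its $2^N$ values. By (2.21), the maximum of $|B_\lambda g|$ over these integers is at least

$$\sum_{j=1}^N|P_jg|-C[g]_\alpha.$$

By the ergodic theorem, $N^{-1}\sum_{j\le N}|c_j|\to2/\pi$ almost everywhere. For $\alpha<1$, Lemma 3 therefore applies to a fixed multiple of $h_N$.

For $\alpha=1$, write $h_N=g+r$, where $r'$ equals $h_N'$ when $|h_N'|>A\sqrt N$ and vanishes otherwise. Since $r'$ is odd and periodic, $r$ is periodic. The lacunary sum $h_N'$ has norm at most $C\sqrt N$ in $L^4(0,1)$, so $\|r'\|_2\le C\sqrt N/A$. By Schwarz's inequality and Parseval's identity,

$$\Big\|\sum_{j=1}^N|P_jr|\Big\|_2\le C\sqrt N\,\|r'\|_2\le CN/A.$$

If $A$ is large in terms of $\delta$, then for all large $N$ we have $\sum_{j=1}^N|P_jg|\ge N/2$ outside a set of measure $\delta$. Lemma 3 applies to $g/(A\sqrt N)$.

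(ii) Choose the $\omega_l$ as independent random signs. We use the minoration for Bernoulli processes (TALAGRAND 2014, Chapter 5). It states that if $M$ vectors $t$ have mutual distances at least $\rho$ in $\ell^2$, and all their coordinates are bounded by 1 in absolute value, then

$$E\max_t\sum_l\omega_lt_l\ge c_0\min(\rho\sqrt{\log M},\,\rho^2), \tag{2.22}$$

with an absolute constant $c_0>0$.

For $n\le N\le n+\sqrt n$, (2.21) gives $B_{2^N}h_n=Y_N+O(1)$, where $Y_N=\sum_{j=1}^n\omega_{N-j}c_j(x)$. By orthogonality, the functions

$$\sum_{j=1}^nc_j^2-\frac n2\qquad\text{and}\qquad\sum_{j=1}^{n-d}c_jc_{j+d}\quad(1\le d\le\sqrt n)$$

have mean square at most $n$ on $[0,1]$. Outside a set of $x$ of measure $O(n^{-1/2})$, they are therefore all at most $n/8$ in absolute value. For such $x$, the coefficient vectors of the $Y_N$ have mutual distances at least $\sqrt n/2$. So (2.22) gives $E\max_NY_N\ge2b\sqrt{n\log n}$ for an absolute constant $b>0$.

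The maximum depends on at most $2n$ signs, and changing one sign alters it by at most 2. Its variance is therefore $O(n)$. By Chebyshev's inequality and Fubini's theorem, the set of $x\in[0,1]$ with $\max_NY_N<b\sqrt{n\log n}$ has expected measure $O(1/\log n)$. This is summable along $n=2^{i^2}$. Hence, for some fixed choice of the signs, these measures tend to zero along that sequence, and Lemma 3 applies to a fixed multiple of $h_n$. ∎
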